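# What Resets Are Worth: Sharp Regret for Episodic Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

How does the regret of learning a linear-quadratic regulator depend on the number $N$ and the length $H$ of the episodes? One long trajectory forces square-root regret, while many episodes of fixed length allow logarithmic regret under a self-exploration condition. The joint dependence has been open. For discrete-time Gaussian systems, we show that as $\min(N,H)\to\infty$ the local minimax regret lies between $U/3$ and $U$, where $U$ is the value of an explicit convex design problem. Its order is $\sqrt{NH}$ if $N\le H$ or self-exploration fails, and $H\log(eN/H)$ otherwise. Whenever $N/H$ tends to zero or infinity, the regret is asymptotic to $U$, so the leading constant is exact. The same argument gives the exact constant for a single trajectory.

## 1 Introduction

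A controller is given $T$ steps on an unknown linear system, and the system is reset every $H$ steps. How much do the resets reduce the cost of learning?

Existing theory treats the two extremes. Without resets, the optimal regret grows as $\sqrt T$ (Simchowitz and Foster, 2020), because a constant feedback gain does not identify the system. With a finite horizon, the optimal gain varies in time and can identify the system by itself. Under this *self-exploration* condition, Basei et al. (2022) prove regret $O(\log N\log\log N)$ over $N$ episodes in continuous time. They leave the dependence on the horizon as an open question. Neither result says how many episodes are needed before resets help, or by how much they help.

We answer these questions in discrete time, without assuming self-exploration. Our contributions are the following.

1. **The transition occurs at $N\asymp H$.** The regret has order $\sqrt{NH}$ until the number of episodes exceeds their length. Beyond that point it has order $H\log(eN/H)$ if the system is self-exploring, and remains of order $\sqrt{NH}$ otherwise.
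2. **Exact constants.** We determine the leading constant on both sides of the transition. At the transition we determine it within a factor of three, for every system.
3. **Resets help in two ways.** The variation of the optimal gain supplies information for free. Deliberate exploration can also be cheaper just before a reset. We measure both effects against the single-trajectory constant, which we also compute.

The lower bounds rest on a decomposition of regret in hindsight, which makes the costs of exploration and estimation add. The upper bounds use a bounded number of probing episodes, followed by certainty equivalence with an instrumental-variable estimate.

**Notation.** We write $|u|_\Psi^2=u^\top\Psi u$. The norm $\|\cdot\|$ is the operator norm for matrices and the Frobenius norm for parameters $\theta$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve constants that depend on the fixed problem data, but not on $N$ or $H$. We write $Z=O_*(a)$ if $\|Z\|_{L^q}\le C_qa$ for every finite $q$. Throughout, $T=NH$ and $m=\min(N,H)$.

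## 2 Preliminary

### 2.1 Problem setup

**Episodes.** The steps of an episode are indexed backwards, by $j=H-1,\dots,0$. For an unknown $\theta=(A,B)$,
$$x_{j-1}=Ax_j+Bu_j+w_j,\qquad x_j\in\mathbb R^{d_x},\quad u_j\in\mathbb R^{d_u}.$$
The initial states $x_{H-1}\sim\mathcal N(0,\Sigma_{\rm in})$ and the noises $w_j\sim\mathcal N(0,I)$ are all independent. Any other known nonsingular noise covariance reduces to $I$ by a change of coordinates. An episode costs
$$\sum_{j=0}^{H-1}\big(|x_j|_Q^2+|u_j|_R^2\big)+|x_{-1}|_{Q_f}^2.$$
A policy knows $N$ and $H$, observes every state including $x_{-1}$, and may randomize. Its regret $\mathrm{Reg}(\theta)$ is its expected cost over $N$ episodes minus the optimal expected cost for known $\theta$.

**Optimal gains.** The optimal action is $K_jx_j$, where $P_0=Q_f$ and
$$\Psi_j=R+B^\top P_jB,\qquad K_j=-\Psi_j^{-1}B^\top P_jA,\qquad P_{j+1}=Q+A^\top P_jL_j,$$
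with $L_j=A+BK_j$. If $(A,B)$ is stabilizable, $Q,R\succ0$ and $Q_f\succeq0$, these matrices converge to limits $P,\Psi,K,L$, and $L$ has spectral radius below one (Lancaster and Rodman, 1995).

**Stationary and transient quantities.** Let $\Sigma=L\Sigma L^\top+I$, and let $(\Sigma_j)$ be the bounded solution of $\Sigma_j=L_{j+1}\Sigma_{j+1}L_{j+1}^\top+I$. Define
$$D_j=K_j-K,\qquad \Lambda=\sum_{j\ge0}D_j\Sigma_jD_j^\top,\qquad M=PL,\qquad \tau=\operatorname{tr}(M\Sigma M^\top).$$
We call $v_j=u_j-Kx_j$ the *excitation*. The matrix $\Lambda$ is the excitation that the optimal policy produces in one long episode. The number $\tau$ measures the sensitivity of $K$ to errors in $B$.

**Probes.** A *probe* is a finitely supported sequence $p=(p_j)_{j\ge0}$ in $\mathbb R^{d_u}$, with Gram matrix $\Gamma(p)=\sum_jp_jp_j^\top$. Its cost is that of the noiseless episode that starts at zero and plays $u_j=Kx_j+p_j$. Completing the square gives
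$$\mathcal C_\theta(p)=\sum_j|p_j|_\Psi^2+\Big(\sum_jL^jBp_j\Big)^{\!\top}(Q_f-P)\Big(\sum_jL^jBp_j\Big).$$

### 2.2 Standing assumptions

**Assumption 1 (Costs).** The matrices $Q\succ0$, $R\succ0$ and $Q_f\succeq0$ are known.

**Assumption 2 (Reference system).** The learner knows a compact set $\Theta$ and a gain $K_s$ that stabilizes every system in $\Theta$. The reference system $\theta_0=(A_0,B_0)$ is interior to $\Theta$, and $A_0\ne0$.

Every stabilizable system has such a neighborhood $\Theta$. Since $RK=-B^\top PL$, the condition $A_0\neq0$ is equivalent to $\tau>0$. Unless stated otherwise, system quantities written without an argument are evaluated at $\theta_0$.

## 3 Main result

For a symmetric matrix $E$, define
$$\mathrm{Price}(E)=\inf\Big\{\sum_i\mathcal C(p^i):\ \sum_i\Gamma(p^i)\succeq E\Big\},$$
where the infimum is over finite families of probes. For $E\succ0$, define
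$$\mathrm{Est}(E)=\tau H\int_0^N\operatorname{tr}\big[\Psi^{-1}(E+n\Lambda)^{-1}\big]\,dn.$$
Price is the cost of buying excitation $E$ at the outset. Est is the regret caused by the estimation error that remains. Our benchmark is
$$\boxed{U=\inf_{E\succ0}\ \{\mathrm{Price}(E)+\mathrm{Est}(E)\}.}$$

**Proposition 3.1 (Regret decomposition and order of the benchmark).**

(i) *Exact decomposition.* Evaluate all system quantities at the true $\theta$, and consider a policy of finite expected cost. In each episode, let $x^*$ be the optimal trajectory with the same initial state and noise. Put $a_j=u_j-K_jx_j$ and $p_j=v_j-D_jx_j^*$. Then
$$\mathrm{Reg}(\theta)=\mathbb E\sum_{\rm episodes}\sum_j|a_j|^2_{\Psi_j}=\mathbb E\sum_{\rm episodes}\mathcal C_\theta(p).$$

(ii) *Order.* If $\Lambda\succ0$, then $U\asymp S_1:=\sqrt{Hm}\,\log(eN/m)$. Otherwise $U\asymp S_2:=\sqrt T$.

For $\rho\ge1$, the local minimax regret is
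$$\mathfrak R_\rho=\inf_{\rm policy}\ \sup_{\|\theta-\theta_0\|\le\rho/\sqrt U}\mathrm{Reg}(\theta).$$
For a nonzero subspace $\mathcal V\subseteq\mathbb R^{d_u}$ with orthonormal basis matrix $V$, define $\kappa(\mathcal V)>0$ by
$$\kappa(\mathcal V)^2=\inf_{E\succ0}\ \mathrm{Price}(E)\,\operatorname{tr}\big[\Psi^{-1}V(V^\top EV)^{-1}V^\top\big].$$

**Theorem 3.2 (Regret of episodic LQR).** Suppose Assumptions 1 and 2 hold. Along any sequence $(N,H)$ with $m\to\infty$,
$$\frac13-\frac C{\rho^2}\ \le\ \liminf\frac{\mathfrak R_\rho}U\ \le\ \limsup\frac{\mathfrak R_\rho}U\ \le\ 1,$$
where $C$ does not depend on $\rho$. For each $\varepsilon\in(0,1]$, a policy that knows neither $\theta_0$ nor $\rho$ attains the upper bound within a factor $1+C\varepsilon$. In each regime below, the constant $1/3$ can be replaced by $1$.

**Regime I: $N/H\to0$.**
$$\boxed{U\sim2\,\kappa(\mathbb R^{d_u})\sqrt{\tau NH}.}$$

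**Regime II: $N/H\to\infty$ and $\Lambda$ is singular.**
$$\boxed{U\sim2\,\kappa(\ker\Lambda)\sqrt{\tau NH}.}$$

**Regime III: $N/H\to\infty$ and $\Lambda\succ0$.**
$$\boxed{U\sim\tau\operatorname{tr}(\Psi^{-1}\Lambda^{-1})\,H\log(N/H).}$$

**Proof sketch.** Put a prior on $\theta$ and condition on the data from all episodes. Each control error splits into its posterior mean and an orthogonal remainder. The posterior means determine the information $E$ that the learner bought, and they cost at least $\mathrm{Price}(E)$. A Cramér–Rao inequality for the posterior bounds the remainders. The two costs add, which gives the constants in Regimes I and II. Conditioning one episode at a time gives Regime III and the factor three.

For the upper bound, the learner solves the design problem at a pilot estimate, plays the resulting probes, and then acts greedily. Appendices B and C contain the two proofs.

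### 3.1 Interpretations

**Regime I: cheaper exploration.** The free excitation $N\Lambda$ is negligible, but resets can still lower the constant. Probes placed far from a reset show that $\mathrm{Price}(E)\le\operatorname{tr}(\Psi E)$ for $E\succeq0$. Hence $\kappa(\mathbb R^{d_u})\le d_u$, with equality if $Q_f\succeq P$. When the terminal cost is smaller, the reset discards part of the damage done by a late probe.

**Regime II: self-exploration is necessary.** The discrete-time form of the condition of Basei et al. says that no nonzero $\xi$ makes $K_j^\top\xi$ constant over $j<H$. The subspace of such $\xi$ decreases with $H$ and eventually equals $\ker\Lambda$. For long episodes, their condition is therefore exactly $\Lambda\succ0$. When it fails, the local minimax regret has order $\sqrt{NH}$. It fails, for example, whenever $B_0$ has a nontrivial kernel, because $RK_j=-B_0^\top P_jL_j$.

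**Regime III: the horizon dependence of logarithmic regret.** The coefficient of $\log N$ is asymptotically linear in $H$. The theorem holds along every sequence, so it also covers $N\to\infty$ at a fixed large $H$, with a relative error that vanishes as $H$ grows. If $Q_f=0$, then $D_0=-K$, so full row rank of $K$ suffices for $\Lambda\succ0$.

### 3.2 Allocation of a fixed budget

**Corollary 3.3 (Regret under a budget of $T$ steps).** Let $T\to\infty$ and then $\rho\to\infty$.

(i) For $N=1$, with neighborhoods of radius $\rho T^{-1/4}$, the local minimax regret is asymptotic to $2d_u\sqrt{\tau T}$.

(ii) Suppose $\Lambda\succ0$ and $H\sim T^\alpha$. The local minimax regret is
$$\begin{cases}(2+o(1))\,\kappa(\mathbb R^{d_u})\sqrt{\tau T},&1/2<\alpha<1,\\ \text{of order }\sqrt T,&\alpha=1/2,\\ (1-2\alpha+o(1))\,\tau\operatorname{tr}(\Psi^{-1}\Lambda^{-1})\,T^\alpha\log T,&0<\alpha<1/2.\end{cases}$$

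Part (ii) is a substitution in Theorem 3.2. Part (i) is proved in Appendix D. In each case regret is measured against the optimal controller for the same reset schedule.

## 4 A worked example

Take the scalar system $A=B=Q=R=1$ with $Q_f=0$, and let $\phi=(1+\sqrt5)/2$. Then
$$P=\phi,\qquad \Psi=\phi^2,\qquad L=\phi^{-2},\qquad \tau=1/\sqrt5,\qquad \Lambda\approx0.512.$$
The cheapest probes approach the shape $p_j\propto L^j$. A unit of excitation then costs $\Psi-P/(1-L^2)\approx0.724$, compared with $\Psi\approx2.618$ far from a reset.

| Organization of the $T$ steps | Leading term of the regret |
|---|---|
| $N=1$ | $1.34\sqrt T$ |
| $1\ll N\ll H$ | $0.70\sqrt T$ |
| $1\ll H\ll N$ | $0.33\,H\log(N/H)$ |

## 5 Related work

**Online LQR on one trajectory.** Abbasi-Yadkori and Szepesvári (2011) and Mania et al. (2019) prove $\tilde O(\sqrt T)$ regret. Simchowitz and Foster (2020) establish the order $\sqrt{d_u^2d_xT}$, up to logarithmic and system-dependent factors. Their lower bound perturbs the system while preserving the closed loop, an idea that goes back to Polderman (1986). We use these directions and their formula for the derivative of the gain. Wang and Janson (2021) compute exact asymptotics for one algorithm. To our knowledge, the minimax constant in Corollary 3.3(i) is new. Cassel et al. (2020) obtain polylogarithmic regret when $B$ is known, or when $A$ is known and the gain is nondegenerate.

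**Episodic control.** The closest work is Basei et al. (2022). Szpruch et al. (2021) treat linear-convex models, and Xu et al. (2024) treat discrete-time risk-sensitive control. Both obtain polylogarithmic regret under self-exploration and $\tilde O(\sqrt N)$ regret without it. These are upper bounds, and they do not identify the optimal dependence on the horizon.

**Information bounds and experiment design.** The van Trees inequality (Gill and Levit, 1995) was used for regret lower bounds by Keskin and Zeevi (2014) and by Ziemann and Sandberg (2022). We apply it in directions chosen after the data are seen. Wagenmaker et al. (2021) study task-optimal identification when exploration incurs no regret. Colin et al. (2023) minimize a model of regret built from an exploration term and an inverse-information term, and find that exploration should take place at the start. Our benchmark has this form, with the price and the free information determined by the resets.

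## 6 Conclusion

Resets change the order of the regret only when episodes are more numerous than they are long and the optimal gain varies in every input direction. Otherwise they can change only its constant. Our results are asymptotic for a fixed discrete-time system, and they assume Gaussian noise, unconstrained actions and a known stabilizing gain. We have not determined the exact constant when $N\asymp H$, where a factor of three remains.

---

## A Preliminaries: Riccati estimates and the benchmark

### A.1 Perturbation lemmas

Let $\Sigma_j^H(\theta,\theta')$ be the covariance of $x_j$ when the gains $K_j(\theta')$ are applied to the system $\theta$. Put
$$\Lambda^H(\theta,\theta')=\sum_{j<H}D_j(\theta')\,\Sigma_j^H(\theta,\theta')\,D_j(\theta')^\top.$$
We allow $H=\infty$, so that $\Lambda^\infty(\theta,\theta)=\Lambda(\theta)$.

**Lemma A.1 (Regularity).** There is $\omega\in(0,1)$ such that the following hold for all sufficiently small $\delta$ and all $\theta,\theta'$ within $\delta$ of $\theta_0$.

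(a) The maps $P(\cdot)$ and $K(\cdot)$ are smooth. The matrices $P_j(\theta)-P(\theta)$ and $D_j(\theta)$, and their derivatives in $\theta$, are $O(\omega^j)$.

(b) A product of $i$ consecutive matrices $A+BK_j(\theta')$ has norm $O(\omega^i)$. So does $(A+BK(\theta'))^i$.

(c) $\Sigma_j^H(\theta,\theta')=\Sigma_j+O(\delta+\omega^{H-j})$ and $\Sigma_j=\Sigma+O(\omega^j)$.

(d) The derivative of $K$ at $\theta$ in the direction $(\Delta_A,\Delta_B)$ is
$$-\Psi(\theta)^{-1}\Delta_B^\top M(\theta)+O(\|\Delta_L\|),\qquad \Delta_L:=\Delta_A+\Delta_BK(\theta).$$

*Proof.* The Riccati map is holomorphic near $(P,\theta_0)$. Its derivative in the first argument is $X\mapsto L^\top XL$, which has spectral radius below one. In a suitable norm it is therefore a uniform contraction of a small complex ball around $P$, for all complex $\theta$ near $\theta_0$. The iterates enter this ball after a fixed number of steps and then converge geometrically. Cauchy's estimates give (a).

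The matrix $L$ is a strict contraction in some norm, and all but boundedly many factors in (b) are close to $L$. This gives (b). Subtracting the covariance recursions and using (b) gives (c), after increasing $\omega$.

For (d), differentiate $P=Q+K^\top RK+L^\top PL$ and $RK+B^\top PL=0$ at $\theta$. The first identity gives
$$\dot P=L^\top\dot PL+\Delta_L^\top PL+L^\top P\Delta_L,$$
so $\dot P=O(\|\Delta_L\|)$. The second then gives $\Psi\dot K=-\Delta_B^\top PL+O(\|\Delta_L\|)$. ∎

**Lemma A.2 (Stability of the free excitation).** In the setting of Lemma A.1, let $J\succ0$ satisfy $J\succeq\nu\Lambda$ and $\beta^2:=\nu\delta^2/\lambda_{\min}(J)\le1$. Then
$$\sqrt\nu\,\|J^{-1/2}D_j(\theta')\|\lesssim\omega^j,\qquad \nu\,\big\|J^{-1/2}(\Lambda^H(\theta,\theta')-\Lambda)J^{-1/2}\big\|\lesssim\beta+\delta+\frac1H.$$

*Proof.* Since $\Sigma_j\succeq I$, the range of $D_j$ lies in the range of $\Lambda$. Hence $D_jD_j^\top\preceq C\omega^{2j}\Lambda$, and $\sqrt\nu\|J^{-1/2}D_j\|\lesssim\omega^j$. Lemma A.1(a) gives $\sqrt\nu\|J^{-1/2}(D_j(\theta')-D_j)\|\lesssim\beta\omega^j$. Compare the two series term by term, using Lemma A.1(c). ∎

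### A.2 Proof of Proposition 3.1

*Part (i).* The first equality follows by completing the square with the matrices $P_j$. Put $\tilde x_j=x_j-x_j^*$ and $\tilde u_j=u_j-K_jx_j^*$. This is a noiseless trajectory from zero, with
$$\tilde u_j-K\tilde x_j=p_j,\qquad \tilde u_j-K_j\tilde x_j=a_j.$$
Its cost therefore equals both $\mathcal C_\theta(p)$ and $\sum_j|a_j|_{\Psi_j}^2$.

We record three facts for later use.

- Since $Q,R\succ0$, we have $\sum_j|\tilde x_j|^2\lesssim\mathcal C_\theta(p)\asymp\sum_j|p_j|^2$. Near $\theta_0$, this gives $\mathcal C_\theta=(1+O(\|\theta-\theta_0\|))\,\mathcal C$.
- The linear map $\mathcal A_\theta:p\mapsto a$, given by $a_j=p_j-D_j\tilde x_j$, is bounded on $\ell^2$ and Lipschitz in $\theta$.
- Price is finite, monotone, subadditive and positively homogeneous, hence convex and continuous. For $E\succeq0$, $\mathrm{Price}(E)\asymp\operatorname{tr}E$.

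*Part (ii).* Put $y=\operatorname{tr}E$. If $\Lambda$ is singular, the objective is at least $c(y+T/y)$, and $E=\sqrt T\,I$ attains order $\sqrt T$.

If $\Lambda\succ0$, the objective is at least $c\,(y+H\log(1+N/y))$. For $y\le S_1$, the second term is at least $cS_1$. The choice $E=\sqrt{Hm}\,I$ attains order $S_1$. ∎

### A.3 The benchmark in the three regimes

By homogeneity,
$$\inf_{E\succ0}\Big\{\mathrm{Price}(E)+\tau T\operatorname{tr}\big[\Psi^{-1}V(V^\top EV)^{-1}V^\top\big]\Big\}=2\kappa(\mathcal V)\sqrt{\tau T}.\tag{A.1}$$
We also use the standard inequality
$$X^{-1}\succeq V(V^\top XV)^{-1}V^\top\qquad(X\succ0).\tag{A.2}$$

In Regime I, use $E\preceq E+n\Lambda\preceq E+N\Lambda$. By subadditivity, $U$ is within $N\,\mathrm{Price}(\Lambda)=o(\sqrt T)$ of (A.1) with $V=I$.

In Regime II, take $\mathcal V=\ker\Lambda$. By (A.2), $U$ is at least (A.1). Conversely, for a fixed $E_1\succ0$,
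$$\frac{\mathrm{Est}(\sqrt TE_1)}{\sqrt T}=\tau\int_0^1\operatorname{tr}\Big[\Psi^{-1}\big(E_1+y\sqrt{N/H}\,\Lambda\big)^{-1}\Big]dy.$$
By dominated convergence this tends to $\tau\operatorname{tr}[\Psi^{-1}V(V^\top E_1V)^{-1}V^\top]$. Optimizing over $E_1$ gives the matching bound.

In Regime III, $E=H\Lambda$ gives the upper bound. A near-optimal $E$ satisfies $E\preceq CU\Lambda$, so
$$\mathrm{Est}(E)\ge\tau H\operatorname{tr}(\Psi^{-1}\Lambda^{-1})\log\Big(1+\frac N{CU}\Big).$$
The logarithm is asymptotic to $\log(N/H)$, because $U\asymp H\log(eN/H)$.

## B Lower bound

Put $r=\rho/\sqrt U\lesssim\rho H^{-1/4}$. Draw $\theta$ from the prior
$$\pi(\theta)\propto\big(1-\|\theta-\theta_0\|^2/r^2\big)_+^4,$$
which satisfies $\mathbb E\|\nabla^2\log\pi\|\lesssim r^{-2}$. Set $b=C_0r^{-2}$ for a sufficiently large constant $C_0$.

Fix a policy. Let $\mathcal R$ be its Bayes regret and $\mathcal R_i$ the contribution of episode $i$. It suffices to bound $\mathcal R$ from below, and we may assume $\mathcal R\le U$. The variables $a,v,p,x^*$ are those of Proposition 3.1, computed at the random $\theta$. All $o(1)$ terms are uniform over policies.

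### B.1 General lower bound

The *bulk* of an episode consists of its steps with $j\ge\sqrt H$.

**Lemma B.1 (Posterior variance of the optimal action).** Let $\mathcal F$ be generated by all transitions up to a fixed time, including the bulk of episode $i$. Let a bar denote conditional expectation given $\mathcal F$. Put $G=\mathbb E\sum\bar v\bar v^\top$, where the sum is over these transitions. As $H\to\infty$,
$$\mathbb E\sum_{\text{bulk of }i}|a_j-\bar a_j|_\Psi^2\ \ge\ (1-o(1))\,\tau H\operatorname{tr}\big[\Psi^{-1}(G+bI)^{-1}\big]-\frac{CH^{1/8}\mathcal R_i}b.$$

*Proof.* Write $J=G+bI$ and $\vartheta=\operatorname{tr}(\Psi^{-1}J^{-1})\lesssim1/b$. Put $\eta=H^{-1/16}$, and define the $\mathcal F$-measurable event
$$\Omega=\Big\{\Big\|\frac1H\sum_{\text{bulk of }i}x_jx_j^\top-\Sigma\Big\|\le\eta\Big\}.$$
For $x^*$ in place of $x$, the deviation has mean $O(r+H^{-1/2})$, by Lemma A.1(b,c) and the Gaussian variance formula. Also $\mathbb E\sum_j|x_j-x_j^*|^2\lesssim\mathcal R_i$. Markov's inequality gives
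$$\mathbb P(\Omega^c)\le o(1)+\frac{C\mathcal R_i}{\eta^2H}.\tag{B.1}$$

The policy does not depend on $\theta$. The posterior density is therefore proportional to $e^{\varphi}$, where
$$\varphi(\theta)=\log\pi(\theta)-\tfrac12\sum|x^+-Ax-Bu|^2$$
and $x^+$ denotes the next state. This density is $C^2$ with compact support. For an $\mathcal F$-measurable direction of differentiation and a smooth $f$, integration by parts gives
$$\mathbb E[\partial f\mid\mathcal F]=-\mathbb E[f\,\partial\varphi\mid\mathcal F],\qquad \mathbb E[(\partial\varphi)^2\mid\mathcal F]=-\mathbb E[\partial^2\varphi\mid\mathcal F].\tag{B.2}$$

For each bulk step $j$ and each $k\le d_u$, define
$$g_k=J^{-1}\Psi^{-1/2}e_k,\qquad Y_{jk}=\mathbf 1_\Omega Mx_jg_k^\top,\qquad f_{jk}=e_k^\top\Psi^{1/2}(a_j-\bar a_j).$$
Let $\partial_{jk}$ be the derivative in the direction $(-Y_{jk}\bar K,\,Y_{jk})$, where $\bar K=\mathbb E[K(\theta)\mid\mathcal F]$. In this direction $\Delta_L=Y_{jk}(K(\theta)-\bar K)=O(r\|Y_{jk}\|)$. Lemma A.1(a,d) gives
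$$\partial_{jk}f_{jk}=\mathbf 1_\Omega\Big(|Mx_j|^2\,e_k^\top\Psi^{-1/2}g_k+o(1)\,|g_k||x_j|^2\Big).$$
On $\Omega$ we have $\sum_j|Mx_j|^2=(1+o(1))\tau H$ and $\sum_j|x_j|^2\lesssim H$. Since $|g_k|\lesssim\vartheta$,
$$\sum_{j,k}\mathbb E\,\partial_{jk}f_{jk}=(1+o(1))\,\mathbb P(\Omega)\,\tau H\vartheta.$$

Next, $\bar v=u-\bar Kx$, so
$$-\partial_{jk}^2\varphi\le\mathbf 1_\Omega|Mx_j|^2\Big(\sum(g_k^\top\bar v)^2+C|g_k|^2\|\nabla^2\log\pi\|\Big).$$
Sum over $j$ before taking expectations. By (B.2) and the choice of $b$,
$$\sum_{j,k}\mathbb E(\partial_{jk}\varphi)^2\le(1+o(1))\,\tau H\sum_kg_k^\top Jg_k=(1+o(1))\,\tau H\vartheta.$$
The first identity in (B.2) and Cauchy–Schwarz now give
$$\sum_{j,k}\mathbb Ef_{jk}^2\ge(1-o(1))\,\mathbb P(\Omega)^2\,\tau H\vartheta.$$
Finish with $\mathbb P(\Omega)^2\ge1-2\mathbb P(\Omega^c)$ and (B.1). ∎

Let $\mathcal F_n$ be generated by the first $n$ episodes, and let $G_n$ be the corresponding matrix $G$. Define the excitation bought in hindsight by
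$$E=\mathbb E\sum_{\rm episodes}\Gamma\big(\mathbb E[p\mid\mathcal F_N]\big).$$

**Lemma B.2 (Regret and information).** We have
$$\mathcal R+o(U)\ge\mathrm{Price}(E)+\tau T\operatorname{tr}\big[\Psi^{-1}(G_N+bI)^{-1}\big],\tag{B.3}$$
$$\mathcal R+o(U)\ge\tau H\sum_{n=1}^N\operatorname{tr}\big[\Psi^{-1}(G_n+bI)^{-1}\big].\tag{B.4}$$
For each fixed $\gamma>0$, uniformly in $n\le N$,
$$G_n+bI\preceq(1+o(1))\big[(1+\gamma)n\Lambda+(1+\gamma^{-1})E+bI\big].\tag{B.5}$$

*Proof.* The last terms in Lemma B.1 sum over episodes to $O(\rho^2H^{1/8})=o(U)$. Replacing $\Psi_j(\theta)$ by $\Psi_j(\theta_0)$ changes the regret by $O(r\mathcal R)$. In the bulk, $\Psi_j=\Psi+o(1)$.

For (B.4), use $\mathbb E|a|_\Psi^2\ge\mathbb E|a-\bar a|_\Psi^2$ and apply Lemma B.1 to episode $n$ with $\mathcal F=\mathcal F_n$.

For (B.3), condition on $\mathcal F_N$ throughout. By orthogonality,
$$\mathbb E\sum|a|_{\Psi_j}^2=\mathbb E\sum|\bar a|_{\Psi_j}^2+\mathbb E\sum|a-\bar a|_{\Psi_j}^2.$$
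Lemma B.1 bounds the second sum. In the first sum, $a=\mathcal A_\theta p$ implies that $\bar a-\mathcal A_{\theta_0}\bar p$ has total mean square $O(r^2\mathcal R)$. The first sum therefore equals $\mathbb E\sum_{\rm episodes}\mathcal C(\bar p)+o(U)$. By Jensen's inequality, this is at least $\mathrm{Price}(E)-o(U)$.

For (B.5), recall that $v_j=D_j(\theta)x_j^*+p_j$. Young's inequality and conditional Jensen give
$$G_n\preceq(1+\gamma)\,n\,\mathbb E\Lambda^H(\theta,\theta)+(1+\gamma^{-1})E.$$
Apply Lemma A.2 with $J=n\Lambda+bI$, $\nu=n$ and $\delta=r$. If $\Lambda\succ0$, then $\beta^2\lesssim r^2$. Otherwise $U\asymp\sqrt T$, and $\beta^2\lesssim Nr^4\lesssim\rho^4/H$. In both cases $\beta=o(1)$. ∎

### B.2 Specific lower bounds

Put $E'=E+2bI$. Then $\mathrm{Price}(E')\le\mathrm{Price}(E)+CU/\rho^2$.

**Arbitrary sequences.** Take $\gamma=1$. Eventually $\Lambda\preceq bI$, so (B.5) gives $G_n+bI\preceq(2+o(1))(E'+y\Lambda)$ for all $y\in[n-1,n]$. Then (B.4) gives $\mathrm{Est}(E')\le2\mathcal R+o(U)$. Together with (B.3),
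$$U\le\mathrm{Price}(E')+\mathrm{Est}(E')\le3\mathcal R+CU/\rho^2+o(U).$$

**Regimes I and II.** In Regime I take $V=I$. There $N=o(b)$, so eventually $(1+\gamma)N\Lambda\preceq bI$. In Regime II let $V$ span $\ker\Lambda$. In both cases (B.5) gives
$$V^\top(G_N+bI)V\preceq(1+o(1))(1+\gamma^{-1})\,V^\top E'V.$$
By (B.3), (A.2) and (A.1),
$$\mathcal R+CU/\rho^2+o(U)\ge\frac{2\kappa(\mathcal V)\sqrt{\tau T}}{1+\gamma^{-1}}.$$
Let $m\to\infty$ and then $\gamma\to\infty$.

**Regime III.** By (B.3), $\operatorname{tr}E\lesssim U$. Hence $G_n+bI\preceq(1+o(1))(1+\gamma)(n+C_\gamma U)\Lambda$. Then (B.4) gives
$$\mathcal R\ge\frac{1-o(1)}{1+\gamma}\,\tau\operatorname{tr}(\Psi^{-1}\Lambda^{-1})\,H\log(N/H).$$
Let $m\to\infty$ and then $\gamma\to0$. With Appendix A.3, this proves all the lower bounds in Theorem 3.2. ∎

## C Upper bound

We use three standard facts.

- For a standard Gaussian vector $g$, the probability that $g^\top Fg$ deviates from its mean by $y$ is at most $2\exp(-c\min\{y^2/\|F\|_F^2,\,y/\|F\|\})$ (Rudelson and Vershynin, 2013).
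- A Gaussian polynomial of degree at most two is $O_*$ of its $L^2$ norm.
- For $q\ge2$, Burkholder's inequalities give $\|\sum Z_i\|_{L^q}^2\le C_q\sum\|Z_i\|_{L^q}^2$ for martingale differences. They also give $\|\sum wz^\top\|_{L^q}^2\le C_q\|\sum|z|^2\|_{L^{q/2}}$ for predictable $z$.

Fix $\varepsilon\in(0,1]$. Constants may depend on $\varepsilon$, except in expressions of the form $C\varepsilon$. All estimates are uniform over $\|\theta-\theta_0\|\le r=\rho/\sqrt U$.

### C.1 The policy

1. **Pilot.** Play $u=K_sx+\xi$, with independent $\xi\sim\mathcal N(0,I)$, for $\lceil S_1m^{-1/8}\rceil$ steps. Let $\tilde\theta$ be a point of $\Theta$ nearest to the least-squares estimate.
   - If $\lambda_{\min}(\Lambda(\tilde\theta))>H^{-1/8}$, set $S=S_1$ and $\delta^2=m^{1/4}/\sqrt{Hm}$.
   - Otherwise, continue until step $\lceil2S_2m^{-1/8}\rceil$, noting that $S_1\le2S_2$. Recompute $\tilde\theta$, and set $S=S_2$ and $\delta^2=m^{1/4}/\sqrt T$.

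   Let $\ell$ be the length of the pilot and $n_0=\lceil\ell/H\rceil$. Finish episode $n_0$ with the gains $K_j(\tilde\theta)$.

2. **Probing.** Put $k=d_u(d_u+1)/2+1$. Choose probes $p^1,\dots,p^k$, supported on $j<m$, that minimize
$$\sum_i\mathcal C_{\tilde\theta}(p^i)+\mathrm{Est}_{\tilde\theta}(E)\qquad\text{subject to}\qquad E:=\sum_i\Gamma(p^i)\succeq\varepsilon SI.$$
In episode $n_0+i$, play $u_j=K(\tilde\theta)x_j+p_j^i$.

3. **Waiting.** Play $K_j(\tilde\theta)$ through episode $n_1=n_0+k+\lceil Sm^{1/8}/H\rceil$.

4. **Certainty equivalence.** At each step define the instrument $z=u-K(\theta')x$, where $\theta'$ is the estimate then in use. After episode $n\ge n_1$, solve
$$\sum(x^+-\hat Ax-\hat Bu)\,[\,x^\top\ \ z^\top]=0,\tag{C.1}$$
summing over episodes $n_0+1,\dots,n$. Accept the solution as $\hat\theta$ if it is unique and within $\delta$ of $\tilde\theta$. Otherwise set $\hat\theta=\tilde\theta$. Play $K_j(\hat\theta)$ in episode $n+1$.

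5. **Safeguard.** If $|x|>T$ at any time after the pilot, play $K_s$ from then on.

### C.2 General estimation bound

Consider (C.1) over $t$ steps, conditionally on a pilot with $\|\tilde\theta-\theta\|\le\delta/2$. Write $X=\sum xx^\top$ and $G=\sum zz^\top$.

**Lemma C.1 (Instrumental estimate).** Let $J\succ0$ be deterministic, let $s=\lambda_{\min}(J)$, and let $\sigma\gtrsim s$. Suppose that
$$\sigma/t\to0,\qquad \delta^2\sigma/s\to0,\qquad s\delta^2\to\infty.\tag{C.2}$$
Suppose also that $\operatorname{tr}X=O_*(t)$, $\operatorname{tr}(J^{-1}G)=O_*(1)$ and $J^{-1/2}\mathbb E[G]J^{-1/2}\to I$. Finally, suppose that on an event $\Omega$ of probability $1-O(\sigma^{-2})$,
$$J^{-1/2}GJ^{-1/2}=I+o(1),\qquad ctI\preceq X\preceq CtI,\qquad \sum|x|\,|J^{-1/2}z|\lesssim\sqrt\sigma.\tag{C.3}$$
Then $\mathbb E\|\hat\theta-\theta\|^2\lesssim1/s$, and
$$\mathbb E\big\|\Psi^{1/2}(K(\hat\theta)-K(\theta))\Sigma^{1/2}\big\|_F^2\le(1+o(1))\,\tau\operatorname{tr}(\Psi^{-1}J^{-1}).$$

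*Proof.* The excitation $v=u-K(\theta)x$ satisfies $|v-z|\lesssim\delta|x|$. Put
$$Y=\sum vx^\top,\quad Z=\sum xz^\top,\quad G'=\sum vz^\top,\quad W_x=\sum wx^\top,\quad W_z=\sum wz^\top.$$
Write the error $\Delta$ of the solution in the coordinates $(\Delta_L,\Delta_B)$ of Lemma A.1(d). Then (C.1) reads
$$\Delta_L=(W_x-\Delta_BY)X^{-1},\qquad \Delta_B(G'-YX^{-1}Z)=W_z-W_xX^{-1}Z.$$
On $\Omega$, (C.3) gives
$$\|ZJ^{-1/2}\|\lesssim\sqrt\sigma,\qquad \|J^{-1/2}Y\|\lesssim\sqrt\sigma+\frac{\delta t}{\sqrt s},\qquad \|J^{-1/2}(G'-G)J^{-1/2}\|\lesssim\delta\sqrt{\frac\sigma s}.$$
By (C.2), it follows that $J^{-1/2}(G'-YX^{-1}Z)J^{-1/2}=I+o(1)$. In particular, the solution is unique.

Burkholder's inequality gives $W_x=O_*(\sqrt t)$ and $W_zJ^{-1/2}=O_*(1)$. Hence, on $\Omega$,
$$\Delta_B=W_zJ^{-1}+o(1)\,O_*(s^{-1/2}),\qquad \Delta_L=o(1)\,O_*(s^{-1/2}).$$

We always have $\|\hat\theta-\theta\|\le2\delta$. Rejection on $\Omega$ requires $\|\Delta\|>\delta/2$, which has probability $O((s\delta^2)^{-2})$. Rejection and $\Omega^c$ therefore contribute $o(1/s)$ to the mean squared error.

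On the remaining event, Lemma A.1(d) and Taylor's formula give
$$K(\hat\theta)-K(\theta)=-\Psi^{-1}J^{-1}W_z^\top M+o(1)\,O_*(s^{-1/2}).$$
Martingale orthogonality gives $\mathbb E[W_z^\top M\Sigma M^\top W_z]=\tau\,\mathbb EG$. The leading term thus contributes at most $\tau\operatorname{tr}(\Psi^{-1}J^{-1}\mathbb E[G]J^{-1})$. Since $\operatorname{tr}(\Psi^{-1}J^{-1})\asymp1/s$, both claims follow. ∎

### C.3 Regret of the policy

**Step 1: the pilot and the safeguard.** Over a fixed number $\ell$ of pilot steps, the sequence $\psi=(x,u)$ is a linear image of a standard Gaussian vector, with operator norm $O(1)$. The entries of $\sum\psi\psi^\top$ and $\sum w\psi^\top$ are therefore quadratic forms with operator norm $O(1)$ and Frobenius norm $O(\sqrt\ell)$. The first matrix has mean at least $c\ell I$, and the second has mean zero. Since $\Theta$ is bounded,
$$\mathbb P(\|\tilde\theta-\theta\|>y)\le Ce^{-c\ell y^2}\qquad(y\ge0).\tag{C.4}$$

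Let $\mathcal G$ be the event that every pilot estimate is within $H^{-1/5}$ of $\theta$. For both possible pilot lengths,
$$\ell H^{-2/5}\ge H^{1/10}\log(eN/m)\gg\log T.$$
Hence $\mathbb P(\mathcal G^c)=O(T^{-10})$. Since $\Lambda(\tilde\theta)=\Lambda+O(\|\tilde\theta-\theta_0\|)$, the test on $\mathcal G$ correctly decides whether $\Lambda\succ0$, for large $m$. On this event $S\asymp U$ and $r=o(\delta)$, and the pilot costs $O(\ell)=o(U)$.

Compare the chosen probes with the feasible choice $E=SI$. Their total energy is always $O(T)$, and it is $O(S)$ on $\mathcal G$. The safeguard then makes $\sum|a|_{\Psi_j}^2=O_*(T^3)$, so events of probability $O(T^{-10})$ are negligible. On $\mathcal G$, Lemma A.1(b) shows that the states of the policy without the safeguard are $O_*(T^{1/4})$. The safeguard is thus triggered with probability $O(T^{-10})$, and we may ignore it.

On $\mathcal G$, the regret after the pilot has conditional expectation $O(S+T(\delta+\|\tilde\theta-\theta\|)^2)$, apart from a term of mean $O(1)$ due to the last pilot state. By (C.4), the event $\|\tilde\theta-\theta\|>\delta/2$ contributes
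$$O\big((S+T\delta^2)\,e^{-c\ell\delta^2}\big).$$
If $\Lambda\succ0$, then $T\delta^2/S\le m^{1/4}N/m$ and $\ell\delta^2\ge m^{1/8}\log(eN/m)$. Otherwise $T\delta^2/S=m^{1/4}$ and $\ell\delta^2\ge m^{1/8}$. In both cases the contribution is $o(U)$.

From now on, condition on a pilot in $\mathcal G$ with $\|\tilde\theta-\theta\|\le\delta/2$. Every parameter used afterwards is within $2\delta$ of $\theta_0$.

**Step 2: the design.** For $E\succeq\varepsilon SI$ and real $n\in[0,N]$, we have
$$\frac{\delta^2(n+S)}{\lambda_{\min}(E+n\Lambda)}\lesssim\delta^2+\frac{m^{1/4}}H=o(1).\tag{C.5}$$
Indeed, if $\Lambda\succ0$ the denominator is at least $c(n+S)$. Otherwise it is at least $\varepsilon\sqrt T$, and $N\delta^2/\sqrt T=m^{1/4}/H$.

By Lemma A.2, the design objectives at $\tilde\theta$ and $\theta_0$ agree up to a factor $1+o(1)$, uniformly over feasible probes.

The price computed with probes supported on $j<m$ decreases to Price as $m\to\infty$. By Dini's theorem, the convergence is uniform on bounded sets. By Carathéodory's theorem for cones, any finite family can be replaced by $k$ rescaled members with the same total cost and Gram matrix. Compare with $E^\circ+\varepsilon SI$, where $E^\circ$ is near-optimal for $U$. By homogeneity, the chosen probes satisfy
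$$\sum_i\mathcal C(p^i)+\mathrm{Est}(E)\le(1+C\varepsilon+o(1))\,U.\tag{C.6}$$

**Step 3: probing and waiting.** In a probing episode, the trajectory is the sum of a centered part and the noiseless response to $p^i$. Their expected costs add. The centered part has regret $O(1+H\delta^2)$. The excitation of the noiseless part differs from $p^i$ by $O(\delta\|p^i\|_{\ell^2})$ in $\ell^2$, so that part costs $(1+O(\delta))\,\mathcal C(p^i)$.

Each other episode up to $n_1$ costs $O(H\delta^2)$ after the pilot. Moreover,
$$n_1H\delta^2\lesssim(H+Sm^{1/8})\,\delta^2=o(S).$$
The regret of this stage is therefore $\sum_i\mathcal C(p^i)+o(U)$.

**Step 4: the hypotheses of Lemma C.1.** Fix $n\ge n_1$, and take
$$J=E+n\Lambda,\qquad \sigma=n+S,\qquad t=(n-n_0)H.$$
Then $\varepsilon S\le s\lesssim\sigma$, $t\ge nH/2$ and $t\ge Sm^{1/8}$. Together with (C.5) and $S\delta^2\ge m^{1/4}$, these give (C.2).

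Since $J\succeq c\sigma\Lambda$, Lemma A.2 applies with $\nu=c\sigma$. In a non-probing episode, $z_j=D_j(\theta')x_j$, so
$$|J^{-1/2}z_j|\lesssim\omega^j\sigma^{-1/2}|x_j|.$$
Such an episode contributes $O_*(1/\sigma)$ to $J^{-1/2}GJ^{-1/2}$, with conditional mean $J^{-1/2}\Lambda J^{-1/2}+o(1/\sigma)$. The probes contribute exactly $E$ to $G$. Since $n_0+k=o(\sigma)$, Burkholder's inequality gives
$$J^{-1/2}GJ^{-1/2}=I+o(1)+O_*(\sigma^{-1/2}).$$

In the same way, the non-probing episodes contribute at most $Cn/\sqrt\sigma+O_*(1)$ to $\sum|x||J^{-1/2}z|$. Over the $km$ steps that support the probes, $\sum|J^{-1/2}z|^2\le d_u$ and $\sum|x|^2\le CS+O_*(\sqrt S)$, because $m\le S$. Cauchy–Schwarz bounds their contribution.

Given the past, each episode is Gaussian with a covariance operator of norm $O(1)$. Its mean is zero, except in probing episodes, where it has squared norm $O(S)$. Each state after the first has covariance at least $I$. Thus $X$ is the sum of a matrix between $ctI$ and $CtI$ and a martingale of size $O_*(\sqrt t)$.

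Markov's inequality with a high moment now gives (C.3). The remaining moment conditions follow from the same estimates. All of them are uniform in $n$.

**Step 5: summation.** By Proposition 3.1(i) and Lemma A.1(a,c), the conditional regret of episode $n+1$ is
$$H\big\|\Psi^{1/2}(K(\hat\theta)-K(\theta))\Sigma^{1/2}\big\|_F^2+O(1+H\delta)\,\|\hat\theta-\theta\|^2.$$
By Lemma C.1, its expectation is at most $(1+o(1))\,\tau H\operatorname{tr}[\Psi^{-1}(E+n\Lambda)^{-1}]$. The sum over $n_1\le n<N$ is at most $(1+o(1))\,\mathrm{Est}(E)$.

Adding Step 3 and using (C.6) gives $\mathrm{Reg}(\theta)\le(1+C\varepsilon+o(1))\,U$. Since $\varepsilon$ is arbitrary, Theorem 3.2 follows. ∎

## D Proof of Corollary 3.3(i)

Here $N=1$, $T=H$ and $r=\rho H^{-1/4}$.

**Lower bound.** We may assume $\mathcal R\lesssim\sqrt H$. The proof of Lemma B.1 uses only $H\to\infty$ and $r\lesssim\rho H^{-1/4}$. Apply it with $\mathcal F$ generated by the bulk alone.

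In the bulk, $|\bar v_j-\bar a_j|\lesssim\omega^{\sqrt H}|x_j|$, and $\mathbb E\sum|x_j|^2\lesssim H$. Hence $\mathbb E\sum_{\rm bulk}|\bar a_j|_\Psi^2=\operatorname{tr}(\Psi G)+o(1)$. The orthogonal decomposition of $a_j$ gives
$$\mathcal R+o(\sqrt H)\ \ge\ \operatorname{tr}(\Psi G)+\tau H\operatorname{tr}\big[\Psi^{-1}(G+bI)^{-1}\big]\ \ge\ 2d_u\sqrt{\tau H}-Cb.$$
The last step applies $y+\tau H/y\ge2\sqrt{\tau H}$ to each eigenvalue of $\Psi^{1/2}(G+bI)\Psi^{1/2}$. Finally, $b\lesssim\sqrt H/\rho^2$.

**Upper bound.** Keep the safeguard, and set $\delta=H^{-1/5}$. Run the pilot for $\lceil H^{9/20}\rceil$ steps. By (C.4) and Gaussian tails, outside an event of probability $O(H^{-10})$ we have $\|\tilde\theta-\theta\|\le\delta/2$, and the last pilot state has norm at most $H^{1/10}$. As in Step 1, this event and the safeguard can be ignored.

Next play $u=K(\tilde\theta)x+z$ for $t=\lceil H^{3/5}\rceil$ steps. Take $z=0$ except on the last $d_u$ steps, where it is chosen so that
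$$\sum zz^\top=J:=\sqrt{\tau(\tilde\theta)H}\ \Psi(\tilde\theta)^{-1}.$$
This block has regret $(1+o(1))\operatorname{tr}(\Psi J)+O(t\delta^2)=(1+o(1))\,d_u\sqrt{\tau H}$.

Compute $\hat\theta$ from this block by (C.1), with the same acceptance rule, and play $K_j(\hat\theta)$ to the end. Lemma C.1 applies with $\sigma=\sqrt H\asymp s$. Indeed, (C.2) is immediate, $G=J$, and the bounds on $X$ and $\sum|x||J^{-1/2}z|$ are those of a probing episode in Step 4.

The state left by the block decays geometrically and contributes $O(\delta^2\sqrt H)$. By the calculation in Step 5, the rest of the trajectory has regret at most
$$(1+o(1))\,\tau H\operatorname{tr}(\Psi^{-1}J^{-1})=(1+o(1))\,d_u\sqrt{\tau H}.$$
The pilot costs $o(\sqrt H)$, so the total is at most $(2+o(1))\,d_u\sqrt{\tau H}$. ∎
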